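# Accuracy Limits of Finite-Memory Abstractions of Linear Gaussian Systems for Temporal Logic Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a finite Markov decision process (MDP) built from a partition can represent a linear system with Gaussian noise, run until it leaves a cube in $\mathbb R^n$. The error is the largest discrepancy in the satisfaction probability of a temporal logic formula over the regions. The $\tau$-MDP of Jones et al. stores the last $\tau$ regions and is assumed to be Markovian. For an invertible state matrix, two or more distinct inputs and a fine grid of $m$ regions, we show that its error has order $m^{-2/n}$ for every $\tau$. Storing the intervening actions as well gives error $(\Theta(m^{-2/n}))^\tau$ on horizons longer than $\tau$. Our main result is that no other use of memory improves the resulting exponent. For every $\eta>0$, if the regions are sufficiently small and of bounded eccentricity, every model whose state is an $N$-valued function of the observed history has error $\Omega(N^{-2/n-\eta})$ on horizons of at least $3+\ln N$. The lower bounds extend to regions of any shape, in the worst case over $n$ fixed systems, when the state representation is chosen before the system. An example shows that known dynamics and access to the continuous state allow exponentially smaller models.

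## I. Introduction

Suppose that a robot with unknown, noisy dynamics must learn a timed task, such as returning to two stations at regular intervals without leaving its workspace. Jones, Aksaray, Kong, Schwager and Belta [1] write such tasks in signal temporal logic (STL) and partition the statespace. They then apply reinforcement learning to the $\tau$-MDP, whose state lists the last $\tau$ regions visited. Their analysis assumes that this state is Markovian, and they leave the connection with abstractions of linear stochastic systems to future work. We determine how nearly the assumption holds for linear Gaussian systems, and how much a different choice of state can help.

Several upper bounds are known. The classical bound for a memoryless abstraction is linear in the diameter of the regions [2], and projection error bounds exist for Markov state models [3]. Banse et al. [4] add a window of past regions and bound the error in the state distribution. Windows of observations and actions are nearly sufficient when the filter is stable [5], and precise observations can make a filter forget quickly [6].

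Limits on size have been studied for abstractions of deterministic systems [7], and for finite-memory control and prediction in partially observed models [8], [9]. Closest to our approach, Marzen and Crutchfield [10] bound the number of predictive states from above by the fractal dimension of Blackwell's belief set [11]. They also show that windows can be very wasteful. To our knowledge, matching size and accuracy exponents over all summaries of the history have not been obtained for partitioned linear stochastic systems.

We first show that lengthening the window of the $\tau$-MDP does not improve the order of its error. The previous action affects where the system lies inside its current region, and the window omits that action. Once actions are included, each additional step of memory multiplies the error by a factor of order $m^{-2/n}$.

We then consider every way of compressing the history into $N$ states, including automata, variable-length windows and the flags of [12]. For small regions, and under the conditions of Section IV, none improves on the exponent $2/n$. The repaired window therefore has essentially optimal size, and memory buys accuracy at the same rate as grid refinement. Finally, we construct a model of polylogarithmic size that escapes the bound by using the dynamics and the continuous state.

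## II. Signal Temporal Logic (STL)

We use discrete-time STL as in [1], [13]. Formulae are built from predicates on a signal $s^0s^1\ldots$ using Boolean connectives and bounded temporal operators. In particular, $F_I\psi$ requires $\psi$ at some time in the interval $I$, and $G_I\psi$ requires it at every time in $I$.

The workspace is $W=[0,L]^n$. A partition $\Sigma$ divides $W$ into $m$ Borel regions of positive volume. The *trace* of a signal is $\sigma^0\ldots\sigma^T$, where $\sigma^t$ is the region containing $s^t$. From the first exit from $W$ onward, we set $\sigma^t=\bot$.

We consider formulae whose truth is determined by the trace. Every set of traces is described by such a formula, since we may take a disjunction of formulae that each specify one trace. If the predicates take values $\pm1$, the robustness degree is also $\pm1$. A lower bound on errors in satisfaction probability is therefore also a lower bound on errors in expected robustness.

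**Example 1.** A robot moves in $W=[0,6]^2$, which contains blue and green unit squares. It must stay in $W$ and satisfy $G_{[0,12)}(F_{[0,4)}\,\mathrm{blue}\wedge F_{[0,4)}\,\mathrm{green})$, the repeated task of [1]. On any grid that refines the unit squares, the trace determines whether it succeeds.

## III. Models for Reinforcement Learning

### A. The continuous system

The system starts at a fixed $s^0\in W$ and evolves as
$$s^{t+1}=f(s^t,a^t)+w^t,\qquad f(s,a)=As+b(a).\tag{1}$$
Actions belong to a finite set $Act$. The $w^t$ are independent standard Gaussian vectors, with density $\gamma$. Gaussian noise can jump across regions, so we drop the assumption of [1] that only neighboring regions are reached.

The *history* at time $t$ is $H^t=(\sigma^0,a^0,\ldots,a^{t-1},\sigma^t)$. A policy chooses actions, possibly at random, from the history. The conditional law $P(\cdot\mid H^t,a)$ of $\sigma^{t+1}$ does not depend on the policy.

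### B. Finite models

**Definition 1.** An *$N$-state summary* is a sequence of functions $z_t$, each taking at most $N$ values on the histories $H^t$ that do not contain $\bot$. A *model* $K$ on this summary draws $\sigma^{t+1}$ from a kernel $K_t(\cdot\mid z_t(H^t),a^t)$, with $\bot$ absorbing. Its *error* is
$$\operatorname{err}(K)=\sup_\pi \operatorname{TV}(P^\pi,K^\pi),$$
where $P^\pi$ and $K^\pi$ are the laws of $H^T$ under policy $\pi$, and TV denotes total variation distance.

The clock is free, and the summary need not be recursively computable. Deterministic policies suffice in the supremum. Hence, by Section II, the error is the largest discrepancy in satisfaction probability over policies and formulae. A policy that is optimal for the model is within $2\operatorname{err}(K)$ of the best satisfaction probability of any history-based policy.

**Definition 2.** A *$\tau$-MDP* is a model on the summary $\sigma^{t-\tau+1:t}$. An *extended $\tau$-MDP* is a model on the summary $(\sigma^{t-\tau+1:t},a^{t-\tau+1:t-1})$. Negative indices are omitted.

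These summaries have $m^\tau$ and $m^\tau|Act|^{\tau-1}$ states. The first is the one in [1]. The second is the usual window of partially observed control [5].

Fix an exploration policy that gives every action positive probability. The *estimated kernel* is the conditional law of $\sigma^{t+1}$ given $(z_t,a^t)$ under that policy. It is the limit of the transition frequencies seen by a learner.

**Example 1 (continued).** Take $A=I$ and $b(a)\in\{\pm e_1,\pm e_2\}$. If the robot enters a square after the command "right", its position is biased toward the right of the square, compared with the command "left". The $\tau$-MDP assigns the same state to both histories.

## IV. Problem Formulation

**Problem 1 (Accuracy of a window).** Determine the least error of a $\tau$-MDP, and of an extended $\tau$-MDP, on a partition with $m$ regions.

**Problem 2 (Accuracy of an arbitrary memory).** Determine the least error of an $N$-state model on a fine partition.

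We prove the lower bounds in two cases.

*Case 1 (any invertible system, round regions).* The matrix $A$ is invertible. The covariance matrix of the uniform law on each region has condition number at most $\Lambda$. All regions have diameter at most a constant $d_0>0$, fixed in the proof of Proposition 2. The partition, summary and kernel may all depend on the system.

*Case 2 (unknown system, arbitrary regions).* The action set is $\{0,1\}$, and the system is one of $S_1,\ldots,S_n$, where $S_j$ has
$$f(s,a)=\tfrac18(s_j+La)\,e_j.$$
The regions may have any shape. The initial state, partition and summary are common to the $n$ systems, while the kernel may depend on $j$. This describes a learner that fixes its states before interacting with the system. In this case, a lower bound means that it holds for at least one $S_j$.

Throughout, $c$ and $C$ denote positive constants that may change from line to line. They depend only on $n$, $L$, the system and, in Case 1, $\Lambda$. They do not depend on the partition, the memory or the horizon.

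## V. Storing Regions vs. Storing Regions and Actions

### A. An upper bound

Let $D$ be the diameter of $f(W\times Act)$. Let $T_*$ be the supremum, over policies, of the expected number of times $t<T$ with $\sigma^t\ne\bot$. The exit probability at each step is bounded below, so $T_*\le\min(T,C)$. The next result also holds for nonlinear $f$.

**Proposition 1.** *Suppose that each $f(\cdot,a)$ is $\lambda$-Lipschitz and that all regions have diameter at most $d$. With the estimated kernel, the extended $\tau$-MDP satisfies*
$$\operatorname{err}(K)\le D\sqrt{T_*/2}\,\big(\lambda d^2/4\big)^{\tau}.\tag{2}$$
*For every $\tau$, the estimated $\tau$-MDP satisfies (2) with the exponent replaced by $1$.*

*Proof.* Write $\operatorname{osc}$ for supremum minus infimum. If two probability measures on a region satisfy $d\mu\propto e^{\ell}d\tilde\mu$, then
$$\Big|\int\psi\,d(\mu-\tilde\mu)\Big|\le\tfrac14\operatorname{osc}(\psi)\operatorname{osc}(\ell).\tag{3}$$
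Indeed, along the normalized measures $e^{\theta\ell}\tilde\mu$, $0\le\theta\le1$, the derivative of the mean of $\psi$ is $\operatorname{Cov}(\psi,\ell)$. Now apply Cauchy–Schwarz and $\operatorname{Var}\le\operatorname{osc}^2/4$.

Take two histories at time $t$, without $\bot$, that have the same extended window. Apply the same action $a^t$ to both. If $t<\tau$, the histories coincide, so suppose that $t\ge\tau$.

Along the first history, let $p_i$ be the density of $s^i$ given $(H^{i-1},a^{i-1})$, and let $\mu_i$ be the law of $s^i$ given $H^i$. Use tildes for the second history. Set
$$\ell_i=\ln(p_i/\tilde p_i),\qquad L_i=\sup_{\mathbb R^n}|\nabla\ell_i|,\qquad \kappa=\lambda d^2/4.$$
Differentiating the Gaussian mixture $p_{i+1}$ gives Tweedie's formula:
$$\nabla\ln p_{i+1}(x)=-x+\int f(s,a^i)\,\mu_i^x(ds),\qquad \mu_i^x(ds)\propto\gamma(x-f(s,a^i))\,\mu_i(ds).$$
In particular, $L_{t-\tau+1}\le D$.

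For $t-\tau+1\le i\le t$, the histories share $\sigma^i$ and $a^i$. Thus $d\mu_i^x\propto e^{\ell_i}d\tilde\mu_i^x$. Applying (3) to each unit-direction component of $f(\cdot,a^i)$ gives $L_{i+1}\le\kappa L_i$.

The function $\psi(s)=E\,\ell_{t+1}(f(s,a^t)+w)$ is $\lambda L_{t+1}$-Lipschitz. Bounding relative entropy by its symmetrization and using (3) again,
$$\operatorname{KL}(p_{t+1}\|\tilde p_{t+1})\le\int\ell_{t+1}(p_{t+1}-\tilde p_{t+1})=\int\psi\,d(\mu_t-\tilde\mu_t)\le\kappa L_tL_{t+1}\le D^2\kappa^{2\tau}.$$

The estimated kernel is a mixture of the true kernels of histories with the same window. By data processing and convexity, the relative entropy of each true kernel with respect to the estimated one is at most $D^2\kappa^{2\tau}$. The chain rule gives $\operatorname{KL}(P^\pi\|K^\pi)\le T_*D^2\kappa^{2\tau}$, and Pinsker's inequality gives (2).

Histories with the same last $\tau$ regions share the extended window of length one. The same argument therefore proves the last assertion. ∎

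On a uniform grid, $d^2=nL^2m^{-2/n}$. The two bounds become $(Cm^{-2/n})^\tau$ and $Cm^{-2/n}$.

### B. Dependence of a forecast on the past

For the lower bounds, we reduce a distribution on $\Sigma\cup\{\bot\}$ to a statistic called its *forecast*.

- In Case 1, the forecast is the expected centroid of the next region, conditional on not exiting. If exit is certain, it is an arbitrary point of $W$.
- In Case 2, the forecast is the probability of not exiting.

In Case 1, write $\bar s=s$. For system $S_j$ in Case 2, write $\bar s=s_j$ and identify the drift $ye_j$ with the scalar $y$. In both cases, $f(s,a)$ is then an invertible affine function of $\bar s$. Let $Y$ be the convex hull of the possible drifts. In Case 2, $Y=[0,L/4]$.

Fix $k\ge1$ and regions $\sigma^1,\ldots,\sigma^k$. Use one fixed action $a$ at times $1,\ldots,k$, and abbreviate $f(\cdot,a)$ to $f$. Let $u_i$ be the uniform law on $\sigma^i$, and set
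$$v_i=\tfrac12\iint|\bar s-\bar s'|^2\,u_i(ds)\,u_i(ds')>0.$$

For $0\le i\le k$ and $y\in Y$, start the system from $s^{i+1}\sim N(y,I)$ and condition it to pass through $\sigma^{i+1},\ldots,\sigma^k$. Let $g_i(y)$ be the resulting forecast for $\sigma^{k+1}$. The true forecast after the whole history is $g_0(y^0)$, where $y^0=f(s^0,a^0)$.

The Markov property gives
$$g_{i-1}(y)=\int g_i(f(s))\,\nu_i^y(ds),\qquad \nu_i^y(ds)\propto\gamma(s-y)\,\beta_i(s)\,u_i(ds).\tag{4}$$
Here $\beta_i(s)$ is the probability, given $s^i=s$, of the later conditioning events. In Case 1 these include $s^{k+1}\in W$.

Either $\beta_i=1$, or $\beta_i(s)=\int_W\gamma(x-f(s))\chi(x)\,dx$ for some nonzero $\chi\ge0$. In the second case, $\nabla\ln\beta_i$ is an average of the bounded vectors $A^\top(x-f(s))$. So $\ln\beta_i$ is $C$-Lipschitz on $W$, uniformly in $i$ and $k$, and
$$e^{-C\operatorname{diam}\sigma^i}\le\frac{d\nu_i^y}{du_i}\le e^{C\operatorname{diam}\sigma^i}.\tag{5}$$
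Up to normalization, $y$ enters $\nu_i^y$ only through the factor $e^{y\cdot\bar s}$. The Jacobian of (4) is therefore a covariance:
$$g_{i-1}'(y)=\tfrac12\iint\big(g_i(f(s))-g_i(f(s'))\big)(\bar s-\bar s')^\top\,\nu_i^y(ds)\,\nu_i^y(ds').\tag{6}$$

Write $\operatorname{smin}$ for the least singular value of a matrix.

**Proposition 2.** *In both cases, for $0\le i\le k$ there is an invertible matrix $B_i$, determined by $\sigma^{i+1},\ldots,\sigma^k$, such that*
$$\operatorname{smin}(B_i)\ge\prod_{l=i+1}^k(c_0v_l),\qquad c|y-y'|\le\big|B_i^{-1}(g_i(y)-g_i(y'))\big|\le C|y-y'|\tag{7}$$
*for all $y,y'\in Y$. The constants $c_0\in(0,1]$, $c$ and $C$ do not depend on $i$ or $k$. In Case 2, $B_i$ is a positive scalar and $g_i$ is increasing.*

*Proof.* Let $B_k$ be the identity. Define $B_{i-1}$ by the right side of (6), with $u_i$ in place of $\nu_i^y$. We use downward induction on $i$.

*Case 1.* Let $S(y)$ be the covariance matrix of $N(y,I)$ conditioned on $W$. On $Y$, it is Lipschitz and satisfies $cI\preceq S(y)\preceq CI$. A point is within $d_0$ of its region's centroid, so $\|g_k'(y)-S(y)\|\le Cd_0$. For small $d_0$, the map $g_k$ is thus Lipschitz and satisfies
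$$(g_k(y)-g_k(y'))\cdot(y-y')\ge c|y-y'|^2.$$
This proves (7) for $i=k$.

Put $\theta=\operatorname{smin}(A)/(2n\Lambda\|A\|)\le1/2$. The induction hypothesis is that an invertible matrix $M_i$ satisfies
$$\|M_i^{-1}g_i'(y)-I\|\le\theta\quad\text{for } y\in f(\operatorname{conv}\sigma^i).\tag{8}$$
For $i=k$ and small $d_0$, this holds with $M_k=S(y_k)$, where $y_k$ is any point of that set. For $i<k$, we will take $M_i=B_i$.

By (8), for $s,s'\in\sigma^i$,
$$g_i(f(s))-g_i(f(s'))=M_i\big(A(s-s')+e\big),\qquad |e|\le\theta\|A\|\,|s-s'|.$$
Let $V_i$ be the covariance matrix of $u_i$, whose trace is $v_i$. Then $B_{i-1}=M_iX_i$, where $\|X_i-AV_i\|\le\theta\|A\|v_i$. Roundness gives $V_i\succeq v_iI/(n\Lambda)$, and hence
$$\operatorname{smin}(X_i)\ge\frac{\operatorname{smin}(A)}{2n\Lambda}\,v_i.$$

By (5) and (6), for every $y\in Y$ we have $g_{i-1}'(y)=M_i(X_i+E_i(y))$ with $\|E_i(y)\|\le Cd_0v_i$. Consequently,
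$$\|B_{i-1}^{-1}g_{i-1}'(y)-I\|=\|X_i^{-1}E_i(y)\|\le Cd_0.$$
This constant is independent of $i$ and $k$. Fix $d_0$ small enough for the base case and for $Cd_0\le\theta$.

Then (8) holds at index $i-1$ on all of $Y$. Integrating along segments gives the second part of (7), with constants $1/2$ and $3/2$. The first part follows by multiplying the bounds on $\operatorname{smin}(X_i)$ and using $\operatorname{smin}(M_k)\ge c$.

*Case 2.* The derivative $g_k'(y)$ is a positive constant times $e^{-y^2/2}-e^{-(L-y)^2/2}$. It lies between two positive constants on $[0,L/4]$.

If $g_i$ is increasing, the integrand in (6) is nonnegative. By (5), $g_{i-1}'(y)/B_{i-1}$ then lies between $e^{-2C\operatorname{diam}W}$ and $e^{2C\operatorname{diam}W}$. Thus $c_1B_i\le g_i'\le C_1B_i$ holds for all $i$ with fixed constants. The definition of $B_{i-1}$ also gives $B_{i-1}\ge c_1B_iv_i/8>0$. This proves (7). ∎

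We next relate forecasts to the error of a model. Let $\zeta(z)$ be the forecast of $K_k(\cdot\mid z,a)$.

**Proposition 3.** *Let $T\ge k+1$, and fix any first action $a^0$. If $\sigma^1,\ldots,\sigma^k$ are the regions of $k$ independent uniform points of $W$, then*
$$\operatorname{err}(K)\ge c^k\,E\big|g_0(y^0)-\zeta(z_k)\big|.\tag{9}$$

*Proof.* Use the fixed action sequence $a^0,a,\ldots,a$ as the policy. For a history $H$ at time $k$,
$$P(H)\,|P(\sigma\mid H)-K(\sigma\mid H)|\le|P(H,\sigma)-K(H,\sigma)|+|P(H)-K(H)|\,K(\sigma\mid H).$$
Summing gives
$$\sum_HP(H)\operatorname{TV}\big(P(\cdot\mid H),K(\cdot\mid H)\big)\le2\operatorname{err}(K).$$

For a history without $\bot$, the two forecasts differ by at most $C$ times this conditional distance. In Case 2 this is immediate. In Case 1, let $p\ge c$ be the true probability of not exiting. The claim follows from
$$p\,(g_0(y^0)-\zeta)=\sum_{\sigma\in\Sigma}\big(P(\sigma\mid H)-K(\sigma\mid H)\big)\big(\operatorname{centroid}(\sigma)-\zeta\big).$$
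Finally, the transition density is bounded below on $W\times W$. Therefore $P(H)\ge c^k\prod_{i=1}^k\operatorname{vol}(\sigma^i)/\operatorname{vol}(W)$, which proves (9). ∎

### C. Matching lower bounds

**Proposition 4.** *Consider Case 1 with two actions having different values of $b$, or Case 2 with any partition.*

*(i) If $T\ge2$, every model whose summary ignores past actions has error at least $cm^{-2/n}$. This includes the $\tau$-MDP for every $\tau$.*

*(ii) If $T\ge\tau+1$, every extended $\tau$-MDP has error at least $(cm^{-2/n})^\tau$.*

*(iii) In Case 2, with kernels estimated under uniformly random actions, errors of these sizes occur for the formula $G_{[0,k+1]}(s\in W)$. Here $k=1$ for the $\tau$-MDP and $k=\tau$ for the extended $\tau$-MDP.*

*Proof.* Take $k=1$ in (i) and $k=\tau$ in (ii). The state $z_k$ does not depend on $a^0$. Apply (9) to two first actions with distinct drifts $y$ and $y'$. The triangle inequality, (7) and independence give
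$$2\operatorname{err}(K)\ge c^kE|g_0(y)-g_0(y')|\ge(c\,Ev_1)^k.\tag{10}$$

Among sets of a given volume, a ball minimizes the mean squared distance to the centroid. Let $p_\sigma=\operatorname{vol}(\sigma)/\operatorname{vol}(W)$, and let $V_\sigma$ be the covariance matrix of the uniform law on $\sigma$. By Jensen's inequality,
$$\sum_\sigma p_\sigma\operatorname{tr}V_\sigma\ge c\sum_\sigma p_\sigma^{1+2/n}\ge cm^{-2/n}.$$
In Case 1, the left side is $Ev_1$. In Case 2, it is the sum of $Ev_1$ over the $n$ systems, so some system has $Ev_1\ge cm^{-2/n}/n$. This proves (i) and (ii).

For (iii), use that system and the actions $1,0,\ldots,0$. Let $y>y'$ be the drifts of first actions $1$ and $0$. Before time $k$ the summary contains the whole history, so the model gives the correct law of $\sigma^{1:k}$.

At time $k$, its forecast is $(1-\rho)g_0(y)+\rho g_0(y')$, where $\rho$ is the conditional probability of $a^0=0$ under exploration. The two path densities differ only in their first Gaussian factor, so $\rho\ge c$. Since $g_0$ is increasing, the model underestimates the probability of staying in $W$ after every such history. Summing these discrepancies and using (7) gives at least $(c\,Ev_1)^k$. ∎

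Propositions 1 and 4 answer Problem 1 in both cases, up to a constant factor for the $\tau$-MDP and a constant factor per step of memory for the extended $\tau$-MDP.

## VI. A Lower Bound for Every Finite Memory

The preceding proof used a particular fact that a window forgets. A general summary may keep any information it likes. We show that the true forecasts are too widely dispersed to be approximated well by $N$ values, however those values are chosen.

**Proposition 5 (main result).** *In either case, for every $\eta>0$ there are $d_\eta,c_\eta>0$ with the following property. If all regions have diameter at most $d_\eta$ and $T\ge3+\ln N$, then every $N$-state model satisfies*
$$\operatorname{err}(K)\ge c_\eta\,N^{-2/n-\eta}.$$
*The constants are independent of the partition, $N$ and $T$.*

The proof uses a single action, so it also covers uncontrolled systems. The regions may have widely different sizes. The idea is that an accurate forecast, together with the later regions, nearly locates each earlier state. Independent uniform points are unlikely to be located this well.

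*Proof.* Let $d<1$ be an upper bound on the diameters, with $d\le d_0$ in Case 1. We choose $d$ and $k$ at the end. Use action $a$ throughout. Draw independent uniform points $x^1,\ldots,x^k$ of $W$, and let $\sigma^1,\ldots,\sigma^k$ be their regions.

In Case 1, let $\hat g\in\mathbb R^n$ be the true forecast. In Case 2, let $\hat g\in\mathbb R^n$ list the true forecasts of the $n$ systems for this same history, and list the model forecasts in the same way. Since the summary is common to the systems, the model's forecast vector takes at most $N$ values in both cases.

Fix one such value $\zeta$, and consider the event
$$\mathcal H_\zeta=\{|\hat g-\zeta|\le\delta\},\qquad\delta=(c_0d^2)^k.$$
In Case 2, Steps 1 and 2 are carried out for each $S_j$ separately, using the $j$th coordinates of $\hat g$ and $\zeta$.

*Step 1: locating each state.* For $1\le i\le k$, define
$$\Gamma_i(\bar s)=B_i^{-1}\big(g_i(f(s))-\zeta\big),\qquad s\in W.$$
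By (7), this map is bi-Lipschitz with uniform constants. Choose a minimizer $t_i$ of $|\Gamma_i|$, depending only on $\zeta$ and $\sigma^{i+1},\ldots,\sigma^k$. Then
$$|\bar x^i-t_i|\le C|\Gamma_i(\bar x^i)-\Gamma_i(t_i)|\le2C|\Gamma_i(\bar x^i)|.\tag{11}$$

Iterating (4) gives $\hat g=\int g_i(f(s))\,\nu_i(ds)$, where $\nu_i$ is a mixture of the measures $\nu_i^y$. In particular, $\nu_i\le Cu_i$ by (5). Put $r_i=\prod_{l>i}v_l$, with $r_k=1$. On $\mathcal H_\zeta$,
$$\Big|\int\Gamma_i\,d\nu_i\Big|=|B_i^{-1}(\hat g-\zeta)|\le d^{2k}/r_i.\tag{12}$$

Let $\xi_i=|\bar x^i-\int\bar s\,du_i|/\sqrt{v_i}$. Conditional on its region, $x^i$ has law $u_i$, so $E\xi_i^2=1$. Moreover,
$$\Big|\Gamma_i(\bar x^i)-\int\Gamma_i\,d\nu_i\Big|\le C\int|\bar x^i-\bar s|\,u_i(ds)\le C(1+\xi_i)\sqrt{v_i}.\tag{13}$$
Combine (11)–(13) with $|\bar x^i-t_i|\le\operatorname{diam}W$. On $\mathcal H_\zeta$, we obtain
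$$|\bar x^i-t_i|\le C(1+\xi_i)\,q_i,\qquad q_i=\min\big\{1,\max(\sqrt{v_i},\,d^{2k}/r_i)\big\}.\tag{14}$$

*Step 2: multiplying the precisions.* We claim that
$$\prod_{i=1}^kq_i\le d^k.\tag{15}$$
Since $v_i\le d^2$, we have $r_0\le d^{2k}<r_k$. Let $i_*$ be the largest index with $r_{i_*-1}\le d^{2k}$.

For $i>i_*$, we have $d^{2k}/r_i<v_i\le\sqrt{v_i}$, so $q_i=\sqrt{v_i}$. These factors have product $\sqrt{r_{i_*}}$. At the index $i_*$, we have $v_{i_*}\le d^{2k}/r_{i_*}<1$, so $q_{i_*}\le d^k/\sqrt{r_{i_*}}$. The remaining factors are at most one, which proves (15).

*Step 3: bounding the probability of an accurate forecast.* In Case 1, let $t_{ij}$ be the $j$th coordinate of $t_i$, and let $\xi_{ij}=\xi_i$. In Case 2, let $t_{ij}$ and $\xi_{ij}$ be the quantities constructed for $S_j$. Define
$$\mathcal E=\Big\{\sum_{i,j}\xi_{ij}\le2nk\Big\}.$$
This event does not depend on $\zeta$, and Markov's inequality gives $\Pr(\mathcal E)\ge1/2$. On $\mathcal E$, the inequality of arithmetic and geometric means gives $\prod_{i,j}(1+\xi_{ij})\le3^{nk}$. By (14) and (15), on $\mathcal H_\zeta\cap\mathcal E$,
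$$\prod_{i,j}|x^i_j-t_{ij}|\le(Cd)^{nk}.\tag{16}$$

Fix $\alpha\in(0,1/2)$. The quantity
$$J_\alpha=\sup_{t\in[0,L]}\frac1L\int_0^L|x-t|^{-(1-\alpha)}\,dx$$
is finite. Each $t_{ij}$ depends only on $x^{i+1},\ldots,x^k$. Integrating first over $x^1$, then over $x^2$, and so on, gives
$$E\prod_{i,j}|x^i_j-t_{ij}|^{-(1-\alpha)}\le J_\alpha^{nk}.$$
Markov's inequality and (16) now yield
$$\Pr(\mathcal H_\zeta\cap\mathcal E)\le(C_\alpha d^{1-\alpha})^{nk},\tag{17}$$
where $C_\alpha$ does not depend on $d$ or $k$.

*Step 4: choosing the parameters.* Suppose that $N(C_\alpha d^{1-\alpha})^{nk}\le1/4$. By (17) and a union bound, with probability at least $1/4$ the vector $\hat g$ is farther than $\delta$ from all the model's forecast vectors. The expected forecast error is then at least $\delta/4$. In Case 2, at least one coordinate has expected error at least $\delta/(4n)$. If $T\ge k+1$, Proposition 3 gives
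$$\operatorname{err}(K)\ge(c_2d^2)^k,\tag{18}$$
where $c_2>0$ does not depend on $d$ or $k$.

Choose $\alpha$ so that $(2+\alpha)/((1-2\alpha)n)\le2/n+\eta$. Then fix $d=d_\eta$ small enough that
$$C_\alpha d^{1-\alpha}\le d^{1-2\alpha}\le\tfrac14,\qquad c_2\ge d^\alpha.$$
Let $k$ be the least integer with $Nd^{(1-2\alpha)nk}\le1/4$. Then $1\le k\le2+\ln N$, so (18) applies. Minimality of $k$ gives $d^k>d\,(4N)^{-1/((1-2\alpha)n)}$. Hence
$$\operatorname{err}(K)\ge d^{(2+\alpha)k}\ge c_\eta N^{-2/n-\eta}.\qquad∎$$

This answers Problem 2 at the level of exponents. On a uniform grid with $\tau=1$, Proposition 1 gives error at most $CN^{-2/n}$. More generally, fix $\eta\in(0,2/n)$. Once $m$ is large enough that $Cm^{-2/n}\le(m|Act|)^{-2/n+\eta}$, the extended $\tau$-MDP has
$$\operatorname{err}(K)\le N^{-2/n+\eta},\qquad N=m^\tau|Act|^{\tau-1},$$
for every $\tau$.

Some restriction on the diameters is necessary in Proposition 5. With one region and one action, there is only one surviving history at each time, and a one-state model is exact.

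## VII. Case Study

### A. Case Study 1: Planar navigation

Consider the robot of Example 1 on a grid of squares of side $h$, with $T=20$. Here $\lambda=1$, $d^2=2h^2$ and $D\le6\sqrt2+2$. Proposition 1 bounds the error of the estimated extended $\tau$-MDP by
$$34\,(h^2/2)^\tau.$$
For $h=1/2$ and $\tau=4$, every satisfaction probability is correct to within $0.01$, under every policy.

Squares have condition number one, so Case 1 applies for small $h$. Keep $\tau=4$, the window length that the construction of [1] assigns to this task. The original model has $m^4$ states and error $\Theta(m^{-1})$. The extended model has $64m^4$ states and error $\Theta(m^{-4})$. Reaching error $\varepsilon$ thus takes $\Theta(\varepsilon^{-4})$ states without the actions and $\Theta(\varepsilon^{-1})$ states with them.

### B. Case Study 2: Known dynamics

Proposition 5 concerns states computed from regions and actions. The following construction shows that this restriction matters. It adds a random variable after which the conditional law of the continuous state no longer depends on the past, in the spirit of the Markov function criterion of Rogers and Pitman [14].

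**Proposition 6.** *Suppose that $f$ is known and that the continuous state is observed. For any partition, there is a random mark $\omega^{t+1}\in\mathbb N^n$, drawn using $(s^t,a^t,s^{t+1})$, such that $(\sigma^t,\omega^t)$ is exactly an MDP. For each $M\ge1$, truncating the marks gives an MDP with at most $mM^n+2$ states. Under every policy, its trace law is within $Tn(DL)^M/M!$ of the true law in total variation.*

*Proof.* Let $y_*$ be the coordinatewise minimum of $f$ on $W\times Act$. Write $y=f(s,a)-y_*\in[0,D]^n$. The transition density factors as
$$\gamma(x-f(s,a))=\gamma(x-y_*)\,e^{y\cdot x}\,e^{-y\cdot y_*-|y|^2/2}.$$
After a transition to $x\in W$, draw independent Poisson variables $\omega_j$ with means $y_jx_j$. In multi-index notation, the joint density of $(x,\omega)$ is
$$\Big[e^{-y\cdot y_*-|y|^2/2}\,\frac{y^\omega}{\omega!}\Big]\,\Big[x^\omega\,\gamma(x-y_*)\Big].$$
The first factor does not involve $x$, and the second does not involve $(s,a)$. Given $\omega$, the new region $\sigma$ and the entire past, the new state therefore has density proportional to $x^\omega\gamma(x-y_*)$ on $\sigma$. This depends only on $(\sigma,\omega)$, which proves the Markov property.

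To truncate, send the model to $\bot$ whenever some $\omega_j\ge M$. Each Poisson mean is at most $DL$, so this happens with probability at most $n(DL)^M/M!$ per step. The two processes can be coupled until that time. The two additional states are $\bot$ and the initial state. ∎

Since $(DL)^M/M!\le e^{2DL}2^{-M}$, error $\varepsilon$ needs only $O(m\log^n(T/\varepsilon))$ marked states. Now fix a sufficiently fine grid in Case 1, and a horizon that is a sufficiently large multiple of $\log(1/\varepsilon)$. The marked model has polylogarithmic size. By Proposition 5, every model on a summary of the unmarked history needs $\Omega(\varepsilon^{-1/(2/n+\eta)})$ states.

## VIII. Conclusions and Future Work

For the linear Gaussian systems and partitions of Cases 1 and 2, with two distinct inputs, the best error of the $\tau$-MDP has order $m^{-2/n}$ whatever the window length. Including actions raises this quantity to the power $\tau$. On fine partitions, the resulting size exponent cannot be improved by any summary of the observed history.

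Our lower bounds concern the probabilities that a model predicts. They do not show that the policy it selects loses the same amount, and they do not cover the bounded heading noise simulated in [1]. Both questions remain open. Another is whether Proposition 5 holds for each fixed invertible system when the regions may be arbitrarily thin and tailored to that system.

## References

[1] A. Jones, D. Aksaray, Z. Kong, M. Schwager, and C. Belta. Robust satisfaction of temporal logic specifications via reinforcement learning. arXiv:1510.06460, 2015.

[2] A. Abate, J.-P. Katoen, J. Lygeros, and M. Prandini. Approximate model checking of stochastic hybrid systems. *European Journal of Control*, 16(6), 2010.

[3] M. Sarich, F. Noé, and C. Schütte. On the approximation quality of Markov state models. *Multiscale Modeling and Simulation*, 8(4), 2010.

[4] A. Banse, G. Delimpaltadakis, L. Laurenti, M. Mazo Jr., and R. M. Jungers. Memory-dependent abstractions of stochastic systems through the lens of transfer operators. In *HSCC*, 2025. arXiv:2502.04240.

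[5] A. D. Kara and S. Yüksel. Near optimality of finite memory feedback policies in partially observed Markov decision processes. *Journal of Machine Learning Research*, 23, 2022.

[6] R. Atar and O. Zeitouni. Exponential stability for nonlinear filtering. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 33(6), 1997.

[7] G. Delimpaltadakis and G. Gleizer. An information theory of finite abstractions and their fundamental scalability limits. arXiv:2512.03977, 2025.

[8] E. Kutay, A. Eryilmaz, and N. Shroff. Finite-memory control of POMDPs: Fundamental limits and efficient design. arXiv:2611.03414, 2026.

[9] P. Feng and C. Meng. Recursive memory for prediction and generation. arXiv:2611.13760, 2026.

[10] S. E. Marzen and J. P. Crutchfield. Nearly maximally predictive features and their dimensions. arXiv:1702.08565, 2017.

[11] D. Blackwell. The entropy of functions of finite-state Markov chains. In *Transactions of the First Prague Conference on Information Theory, Statistical Decision Functions, Random Processes*, 1957.

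[12] H. Venkataraman, D. Aksaray, and P. Seiler. Tractable reinforcement learning of signal temporal logic objectives. In *Learning for Dynamics and Control*, 2020.

[13] A. Donzé and O. Maler. Robust satisfaction of temporal logic over real-valued signals. In *FORMATS*, 2010.

[14] L. C. G. Rogers and J. W. Pitman. Markov functions. *Annals of Probability*, 9(4), 1981.
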